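# Sharp Asymptotics for Quantized Control, With and Without Memory, in Markov Decision Processes with a Unique Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that can send only one of $k$ symbols per step to its actuator generally pays more than the optimal cost. Saldi, Linder and Yüksel bounded this loss by $O(k^{-1/d})$ for the discounted cost and by $O(k^{-1/d}\log k)$ for the average cost. They assumed a compact action set in $\mathbb R^d$, a bounded cost, Lipschitz dependence on the action (in total variation for the transition law), and uniform ergodicity for the average cost. Under the same hypotheses, we bound the leading coefficient of the loss by an explicit functional of Zador type. This functional is the exact coefficient for stationary quantizers if the optimal action is almost everywhere unique and the Bellman gap is directionally differentiable there. For models with bounded continuous first and second derivatives in the action, the same results hold at the rate $k^{-2/d}$, for every compact action set. Under these uniqueness and differentiability conditions, and given transition densities, we also find the exact coefficient for the best $k$-ary causal code with unlimited memory. It is given by a recursion that does not involve $k$. It has a closed form when the optimal action determines the law of the next state, except on a null set of actions.

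**Index Terms:** Markov decision processes, stochastic control, quantization, Zador's theorem, causal coding.

## I. Introduction

When actions reach an actuator through a finite-rate channel, an optimal policy of a Markov decision process (MDP) must be replaced by a quantized one. Saldi, Linder and Yüksel [1] asked how much this costs. For Lipschitz models with actions in a compact subset of $\mathbb R^d$, they showed that rounding any stationary policy to $k$ levels changes its discounted cost by $O(k^{-1/d})$. Their bound for the average cost, once optimized, is $O(k^{-1/d}\log k)$. They also gave a lower bound of order $k^{-1/d}$ for a linear example.

Later work proved asymptotic optimality under weak continuity [2], [3]. Kara and Yüksel [4, Theorem 1] obtained an average-cost bound linear in the covering radius under a Wasserstein contraction condition. Miao [5, Proposition 5.3] obtained a quadratic bound for smooth scalar diffusions with an interval of actions. These results are upper bounds. For variable-length codes, information-theoretic bounds are given in [6] for linear systems and in [7] for nonlinear ones.

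Exact coefficients are known in source coding. Zador's theorem [8], [9] treats powers of norms. Boutoille and Pagès [10] treat Bregman divergences and continuous fields of positive definite matrices. High-resolution analyses also exist for static decision problems [11] and for causal coding of uncontrolled scalar sources [12].

The control problem differs in three ways. The quantizer changes the law of its own input. The local distortion can be degenerate, and it need not be a function of the optimal action. Finally, if the actuator has memory, a symbol both selects an action and informs the actuator about the state.

We prove two results, each for both cost criteria.

1. Under the hypotheses of [1], we bound the leading coefficient of the loss of the best $k$-level stationary policy. The bound is exact if the optimal action is almost everywhere unique and a directional derivative exists there. For smooth models the rate is $k^{-2/d}$, whatever the shape of the compact action set (Theorem III.1).
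2. Under the same uniqueness and differentiability conditions, and given transition densities, we determine the leading coefficient over all $k$-ary causal codes (Theorem IV.1). It has a closed form when the optimal action essentially determines the law of the next state (Theorem IV.2).

No continuity in the state is assumed. Unlike the bounds of [1], these results concern the optimal cost and not the cost of an arbitrary given policy. Both rest on a Zador theorem for codebooks whose points carry labels (Proposition 2).

Section II sets up the model. Section III treats stationary quantizers and Section IV treats causal codes. Section V lists what remains open, and the Appendix proves the auxiliary results.

## II. Markov Decision Processes

Consider an MDP with Polish state space $\mathsf X$, action space $\mathsf A$, transition probability $p(\cdot|x,a)$, one-stage cost $c$ and a fixed initial distribution $\mu$. Policies may be randomized and history dependent. The two cost criteria are
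$$w_\beta(\pi)=E^\pi_\mu\sum_{n\ge0}\beta^nc(x_n,a_n)\quad(0<\beta<1),\qquad w_A(\pi)=\limsup_{N\to\infty}\frac1N E^\pi_\mu\sum_{n<N}c(x_n,a_n).$$

### A. Notation and Conventions

We write $|\cdot|$ for the Euclidean norm and for cardinality, $\operatorname{vol}$ for Lebesgue measure, and $I=[0,1]^d$. For a signed measure $\lambda$, let $\lambda(u)=\int u\,d\lambda$ and $\|\lambda\|=\sup_{|u|\le1}\lambda(u)$. Convergence, distance and compactness for measures always refer to this total variation norm. We put $pu(x,a)=\int u(y)\,p(dy|x,a)$.

We use the following assumptions.

- **(a)** $\mathsf A$ is a nonempty compact subset of $\mathbb R^d$.
- **(b)** $c$ is Borel, $|c|\le M$, and $|c(x,a)-c(x,a')|\le K_1|a-a'|$.
- **(c)** $\|p(\cdot|x,a)-p(\cdot|x,a')\|\le K_2|a-a'|$.
- **(d)** There are $C$ and $\kappa<1$ such that the kernel $P$ of every deterministic stationary policy has an invariant law $\nu_P$ with $\|P^n(\cdot|x)-\nu_P\|\le C\kappa^n$ for all $x$ and $n\ge1$.
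- **(e)** $c$ and $p$ are defined for actions in a convex open set containing $\mathsf A$. On that set, $c(x,\cdot)$ and $pu(x,\cdot)$ are $C^2$, with first and second derivatives bounded uniformly over $x$ and Borel $u$ with $|u|\le1$.

Assumptions (a)–(d) are those of [1, Section IV]. **Throughout, (a)–(c) are in force, and (d) is in force for the average cost. The exponent $r$ is either $1$ or, provided (e) holds, $2$.** For the average cost we set $\beta=1$. We abbreviate $t=k^{-1/d}$.

### B. Problem Formulation

The *loss* $\mathcal E(\pi)$ of a policy is $(1-\beta)(w_\beta(\pi)-\inf w_\beta)$ or $w_A(\pi)-\inf w_A$, according to the criterion.

A *quantizer* is a Borel map $q:\mathsf X\to\mathsf A$ with finitely many values, called levels. Let $\Delta_k$ be the infimum of the loss over stationary policies $a_n=q(x_n)$ with at most $k$ levels. Let $\Delta_k^{\rm fix}\le\Delta_k$ be the infimum over all policies whose actions stay in some nonrandom set of at most $k$ points.

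In a *$k$-ary causal code*, the controller sends $m_n\in\{1,\dots,k\}$ as a Borel function of $(x_0,\dots,x_n)$. The actuator chooses $a_n\in\mathsf A$ as a function of $(m_0,\dots,m_n)$. Both may use a random seed independent of the plant. Let $\Delta_k^{\rm c}\le\Delta_k$ be the infimum of the loss over such codes.

We consider two problems.

- **(P1)** Determine $\lim_k k^{r/d}\Delta_k$.
- **(P2)** Determine $\lim_k k^{r/d}\Delta_k^{\rm c}$.

### C. The Bellman Gap

Put $H=2+C\kappa/(1-\kappa)$. The next lemma is of a standard kind. Appendix A proves it under our assumptions.

**Lemma 1.** Under (a)–(d), there are a constant $\rho$ and a Borel function $h$ with $|h|\le3HM$ such that
$$\rho+h(x)=\min_{a\in\mathsf A}\{c(x,a)+ph(x,a)\}.$$
A Borel selector attains the minimum, and $\rho$ is its average cost.

For the average cost, fix such a pair $(\rho,h)$. For the discounted cost, let $h$ be the value function, which is the bounded solution of the discounted optimality equation [13, Section 8.3], and put $\rho=0$. The *Bellman gap* is
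$$G(x,a)=c(x,a)+\beta\,ph(x,a)-h(x)-\rho\ \ge 0\qquad(a\in\mathsf A).$$
Fix a Borel $f:\mathsf X\to\mathsf A$ with $G(x,f(x))=0$. Write $Q_x=p(\cdot|x,f(x))$ and $Qu(x)=Q_x(u)$.

To treat the criteria together, let $\tilde p=\beta p+(1-\beta)\mu$. In the discounted case $\tilde p$ satisfies (d) with $C=2$ and $\kappa=\beta$, and we compute $H$ from these values. Let $\nu$ be the invariant law of the policy $f$ under $\tilde p$. Thus $\nu=(1-\beta)\sum_n\beta^n\mu Q^n$ for the discounted cost, and $\nu=\nu Q$ for the average cost. Let $\mathcal P_\nu$ be the Polish space of probability measures $\lambda\ll\nu$.

For a policy or code, define
$$\gamma=(1-\beta)\sum_n\beta^n\operatorname{law}(x_n,a_n),\qquad \gamma^N=\frac1N\sum_{n<N}\operatorname{law}(x_n,a_n),$$
with state marginals $\lambda$ and $\lambda^N$. Telescoping gives the usual identities
$$\begin{aligned}\mathcal E&=\gamma(G),&\lambda&=\gamma\tilde p&&\text{(discounted)},\\ \mathcal E&=\limsup_N\gamma^N(G),&\|\lambda^N-\gamma^N\tilde p\|&\le2/N&&\text{(average)}.\end{aligned}\tag{1}$$

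If $P$ is the kernel of a deterministic stationary policy under $\tilde p$, then every probability measure $\lambda$ satisfies
$$\|\lambda-\nu_P\|\le H\|\lambda-\lambda P^T\|\qquad(T\ge1).\tag{2}$$
Indeed, $\lambda-\nu_P=\sum_{n\ge0}(\lambda-\lambda P^T)P^{nT}$, and $\lambda-\lambda P^T$ has total mass zero.

## III. Rates of Convergence for Stationary Quantizers

For $r=1$, let $L>0$ be a common Lipschitz constant of the functions $G(x,\cdot)$. Extend them to $\mathbb R^d$ by $\min_{a'\in\mathsf A}\{G(x,a')+L|a-a'|\}$. For $r=2$, let $L>0$ bound their gradients and Hessians. If $f(x)$ is a Lebesgue density point of $\mathsf A$, put
$$\phi_x(u)=\limsup_{s\downarrow0}s^{-r}G(x,f(x)+su).\tag{3}$$
Otherwise put $\phi_x=0$.

At a density point $y$ we have $\operatorname{dist}(w,\mathsf A)=o(|w-y|)$ as $w\to y$. For $r=2$ this forces the gradient of $G(x,\cdot)$ at such a point $f(x)$ to vanish and the Hessian to be positive semidefinite. Hence $\phi_x(u)=\frac12u^\top\nabla_a^2G(x,f(x))u$ there.

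For both values of $r$, the function $\phi_x$ is nonnegative and positively $r$-homogeneous, and $\phi_x^{1/r}$ is $L^{1/r}$-Lipschitz. If $f(x)$ is a density point, equicontinuity on the unit sphere gives
$$G(x,a)\le\phi_x(a-f(x))+o(|a-f(x)|^r)\qquad(a\to f(x)).\tag{4}$$

The lower bounds need two further assumptions.

- **(f)** For $\nu$-a.e. $x$, the action $f(x)$ is the only zero of $G(x,\cdot)$ in $\mathsf A$.
- **(g)** For $\nu$-a.e. $x$ such that $f(x)$ is a density point, the upper limit in (3) is a limit for every $u$.

Under (g), relation (4) is an equality for these $x$. For $r=2$, assumption (g) holds automatically.

For a probability measure $\sigma$ on $\mathsf X$, define
$$\Theta(\sigma)=\inf_{F}\ |F|^{r/d}\int_{\mathsf X}\int_I\min_{z\in F}\phi_x(z-u)\,du\,\sigma(dx),$$
where $F$ ranges over nonempty finite subsets of $\mathbb R^d$. For a probability measure $\lambda$ on $\mathsf X$, let $g_\lambda$ be the density of the absolutely continuous part of $\lambda\circ f^{-1}$. Let $\lambda_y$ be the conditional law of $x$ given $f(x)=y$. Put
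$$Z(\lambda)=\left(\int_{\mathsf A}\big(g_\lambda(y)\,\Theta(\lambda_y)\big)^{d/(d+r)}dy\right)^{(d+r)/d}.\tag{5}$$

**Theorem III.1.** Suppose (a)–(c) hold, together with (d) for the average cost and (e) for $r=2$.

1. There is a constant $C_0$, depending only on $d,r,L$ and $\operatorname{diam}\mathsf A$, such that $\Delta_k\le C_0k^{-r/d}$ for all $k$. Moreover, $\limsup_k k^{r/d}\Delta_k\le Z(\nu)$.
2. If (f) and (g) also hold, then
$$\lim_{k\to\infty}k^{r/d}\Delta_k=\lim_{k\to\infty}k^{r/d}\Delta_k^{\rm fix}=Z(\nu).$$

The following proposition, proved in Appendix B, makes the constant concrete. Let $V_x=\operatorname{vol}\{\phi_x\le1\}$. Let $\theta_{d,r}$ be the classical quantization coefficient, that is, the value of $\Theta$ when $\phi_x(u)=|u|^r$.

**Proposition 1.** We have
$$\frac d{d+r}\int V_x^{-r/d}\,d\sigma\ \le\ \Theta(\sigma)\ \le\ \Gamma\Big(1+\frac rd\Big)\int V_x^{-r/d}\,d\sigma,$$
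with equality on the left if $d=1$. If $\phi_x(u)=\frac12u^\top Bu$ for $\sigma$-a.e. $x$, with a fixed symmetric matrix $B$, then $\Theta(\sigma)=\frac12\theta_{d,2}(\det B)^{1/d}$.

If $\phi_x$ vanishes on a ray, its sublevel sets contain a tube around that ray. So $V_x<\infty$ exactly when $\phi_x$ is positive off the origin. Consequently $Z(\nu)>0$ exactly when the image under $f$ of $\nu$ restricted to these states is not singular. For $d=1$ and $r=2$,
$$Z(\nu)=\frac1{24}\left(\int_{\mathsf A}\Big(g_\nu(y)\int\partial_a^2G(x,y)\,\nu_y(dx)\Big)^{1/3}dy\right)^3.$$

### A. Quantization with Labels

Fix a Lebesgue-null Borel set $\mathsf N\subset\mathsf A$ that contains the non-density points of $\mathsf A$ and carries the singular part of $\nu\circ f^{-1}$. The next lemma is proved in Appendix C.

**Lemma 2.**

1. There are quantizers $q_k^0$ with at most $k$ levels such that $|q_k^0(x)-f(x)|\le C_0t$ and $G(x,q_k^0(x))\le C_0t^r$ for all $x$.
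2. There are quantizers $q_k'$ with $o(k)$ levels, and Borel sets $E_k$ with $\nu(f^{-1}(\mathsf N)\setminus E_k)\to0$, such that $|q_k'(x)-f(x)|=o(t)$ and $G(x,q_k'(x))=o(t^r)$ uniformly on $E_k$.

Let $\mathcal L$ be a nonempty finite set of *labels*. Each label $\ell$ has a bounded Borel *penalty* $v_\ell\ge0$ on $\mathsf X$, and we put $\underline v=\min_\ell v_\ell$. In Section IV, a label will specify how the actuator behaves at later times.

A *design* consists of a scale $s>0$ and a finitely valued Borel map $y\mapsto F(y)$ from $\mathsf A$ to finite subsets of $\mathbb R^d\times\mathcal L$, called *patterns*. Its *size* is $s^{-d}\int_{\mathsf A}|F(y)|\,dy$. Its *cost* is the function
$$\alpha(x)=\int_I\ \min_{(z,\ell)\in F(f(x))}\{s^r\phi_x(z-u)+v_\ell(x)\}\,du,\qquad\min\emptyset=\infty.\tag{6}$$
A design is *admissible* if its size is less than one and no pattern is empty. Its cost is then bounded. Let $Z_{\mathcal L}(\lambda)$ be the infimum of $\lambda(\alpha)$ over admissible designs.

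Put $\mathsf X_0=\{x:f(x)\in\mathsf N\text{ or }V_x=\infty\}$. The next lemma is proved in Appendix D.

**Lemma 3.** Let $\lambda\in\mathcal P_\nu$.

1. If a design has no empty pattern and has size less than $S\ge1$, then $Z_{\mathcal L}(\lambda)\le S^{r/d}\lambda(\alpha)$.
2. Finitely many designs of total size less than $S$ can be merged into one design of size less than $S$ whose cost is at most the minimum of their costs.
3. For $\varepsilon,\eta>0$ there is a design of size less than $\varepsilon$, with no empty pattern, such that $\alpha\le\underline v+C_\varepsilon$ and $\int_{\mathsf X_0}(\alpha-\underline v)\,d\lambda\le\eta$. The constant $C_\varepsilon$ depends only on $\varepsilon,|\mathcal L|,L,r$ and $\mathsf A$.
4. For a single label with zero penalty, $Z_{\mathcal L}(\lambda)=Z(\lambda)$.

The key step for both (P1) and (P2) is the following proposition, proved in Appendix E.

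**Proposition 2.**

1. Let $\alpha$ be the cost of an admissible design. For large $k$ there are Borel maps $(q_k,\ell_k):\mathsf X\to\mathsf A\times\mathcal L$, with at most $k$ values and $\sup_x|q_k(x)-f(x)|=O(t)$, such that the functions
$$D_k(x)=t^{-r}G(x,q_k(x))+v_{\ell_k(x)}(x)$$
are uniformly bounded and satisfy $\limsup_k\lambda(D_k)\le\lambda(\alpha)$ for every $\lambda\in\mathcal P_\nu$.
2. Suppose (f) and (g) hold. Let probability measures $\lambda_k$ converge to $\lambda\in\mathcal P_\nu$, and let $\Lambda_k\subset\mathsf A\times\mathcal L$ have at most $k$ elements. Then
$$\liminf_k\int\min_{(a,\ell)\in\Lambda_k}\{t^{-r}G(x,a)+v_\ell(x)\}\,\lambda_k(dx)\ge Z_{\mathcal L}(\lambda).$$

### B. Discounted and Average Costs

It remains to control the effect of a quantizer on the state distribution. The next lemma is proved in Appendix F.

**Lemma 4.** Suppose (f) holds. Let $\gamma_k$ be probability measures on $\mathsf X\times\mathsf A$ with state marginals $\lambda_k$. If $\gamma_k(G)\to0$ and $\|\lambda_k-\gamma_k\tilde p\|\to0$, then $\lambda_k\to\nu$ and $\gamma_k(|a-f(x)|)\to0$.

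*Proof of Theorem III.1.* The first bound follows from (1) and Lemma 2.1.

Apply Proposition 2.1 to an admissible design with one label and zero penalty. Let $\nu_k$ be the invariant law of $q_k$ under $\tilde p$. By (2) and (c),
$$\|\nu_k-\nu\|\le HK_2\sup|q_k-f|\to0.$$
By (1), $t^{-r}\mathcal E(q_k)=\nu_k(D_k)=\nu(D_k)+o(1)$. Taking the infimum over designs and using Lemma 3.4 proves part 1.

For part 2, choose policies with actions in sets $\Lambda_k$ of at most $k$ points and with loss $\Delta_k^{\rm fix}+o(t^r)$. In the discounted case let $\gamma_k=\gamma$. In the average case let $\gamma_k=\gamma^N$, with $N\ge k$ so large that $\gamma_k(G)\le\Delta_k^{\rm fix}+o(t^r)$. By (1) and Lemma 4, the marginals $\lambda_k$ converge to $\nu$. Since
$$\gamma_k(G)\ge\int\min_{a\in\Lambda_k}G(x,a)\,\lambda_k(dx),$$
Proposition 2.2 gives $\liminf_k t^{-r}\Delta_k^{\rm fix}\ge Z(\nu)$. ∎

**Remark 1.** Neither (f) nor (g) can be omitted from part 2. Let $r=1$, and let the states be independent and uniform on $[0,1]$.

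- Take $\mathsf A=[0,2]$, $c(x,a)=\min\{|x-a|,|2-a|\}$ and $f(x)=x$. Then $\Delta_1=0<Z(\nu)$.
- Take $\mathsf A=[0,1]$ and $c(x,a)=\omega(|x-a|)$, where $\omega(s)=s(2+\sin\log s)$. This function is Lipschitz and increasing, so equal cells are optimal and $\Delta_k=2k\int_0^{1/(2k)}\omega$. Hence $k\Delta_k=\frac12-\frac15\sin\log(2k)-\frac1{10}\cos\log(2k)$, which does not converge.

## IV. Rates of Convergence for Causal Codes

We now add the following assumption.

- **(h)** $Q_x\ll\nu$ for $\nu$-a.e. $x$.

It holds whenever $p$ has densities with respect to a $\sigma$-finite measure $m$. In that case $\nu$-almost every $Q_x$ is carried by $\{d(\nu Q)/dm>0\}$, so $Q_x\ll\nu Q\ll\nu$. Under (h), $x\mapsto Q_x$ is almost everywhere a Borel map into $\mathcal P_\nu$. Its law is therefore tight, and it can be approximated in mean by finitely valued maps.

Define sets of functions on $\mathsf X$ recursively. Put $\mathcal A_0=\{0\}$. Let $\mathcal A_{n+1}$ consist of the costs (6) of all admissible designs whose labels are finitely many functions $\psi\in\mathcal A_n$, with penalties
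$$v_\psi=\beta\,Q\psi.$$
Put $W_n(\lambda)=\inf_{\alpha\in\mathcal A_n}\lambda(\alpha)$. By Lemma 3.4, $W_1=Z$ on $\mathcal P_\nu$.

**Theorem IV.1.** Suppose (a)–(c) and (f)–(h) hold, together with (d) for the average cost and (e) for $r=2$. Then $Z^{\rm c}=\lim_k k^{r/d}\Delta_k^{\rm c}$ exists, and
$$Z^{\rm c}=(1-\beta)\lim_{n\to\infty}W_n(\mu)\quad\text{(discounted)},\qquad Z^{\rm c}=\inf_{n\ge1}\frac{W_n(\nu)}n\quad\text{(average)}.$$

The recursion can be solved under one more assumption. Its exceptional set allows, for example, saturation on the boundary of a convex action set.

- **(j)** There are a Lebesgue-null Borel set $\mathsf N_0\subset\mathsf A$ and a stochastic kernel $R$ such that $Q_x=R(\cdot|f(x))$ whenever $f(x)\notin\mathsf N_0$.

**Theorem IV.2.** Under the assumptions of Theorem IV.1, with $\beta=1$ for the average cost,
$$(1-\beta)Z(\mu)+\beta\int Z(Q_x)\,\nu(dx)\ \le\ Z^{\rm c}\ \le\ Z(\nu).$$
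If (j) also holds, the first inequality is an equality.

To prove these theorems, consider codes over $n$ steps. Put $\mathcal A_0^k=\{0\}$, and let $\mathcal A^k_{n+1}$ consist of the functions
$$x\mapsto\min_{i\le k}\{t^{-r}G(x,a^i)+\beta\,p\psi_i(x,a^i)\},\qquad a^i\in\mathsf A,\quad\psi_i\in\mathcal A_n^k.\tag{7}$$
Once the seed is fixed, the actuator's rule is a $k$-ary tree of actions. By backward induction, the least value of $t^{-r}E_x\sum_{j<n}\beta^jG(x_j,a_j)$ that a controller can attain with this tree is a function in $\mathcal A_n^k$. Every function in $\mathcal A_n^k$ arises in this way. So the optimal normalized $n$-step loss from the initial law $\lambda$ is
$$W_n^k(\lambda)=\inf_{\alpha\in\mathcal A_n^k}\lambda(\alpha)\le C_0n.$$
Representing a value as an infimum of linear functionals is the device of Smallwood and Sondik [14]. Dynamic programming over the decoder's conditional law is standard in zero-delay coding [15], [16].

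The following proposition is proved in Appendix G.

**Proposition 3.** Suppose (f)–(h) hold, and let $n\ge0$.

1. For each $\alpha\in\mathcal A_n$ there are uniformly bounded $\alpha^k\in\mathcal A_n^k$ with $\limsup_k\lambda(\alpha^k)\le\lambda(\alpha)$ for every $\lambda\in\mathcal P_\nu$.
2. If $\lambda_k\to\lambda\in\mathcal P_\nu$, then $\liminf_kW_n^k(\lambda_k)\ge W_n(\lambda)$.
3. For every compact $\mathcal K\subset\mathcal P_\nu$ and $\varepsilon>0$, there are a finite $\mathcal L\subset\mathcal A_n$ and $\delta>0$ such that, for all large $k$,
$$W_n^k(\xi)\ge\min_{\psi\in\mathcal L}\xi(\psi)-\varepsilon\quad\text{whenever }\operatorname{dist}(\xi,\mathcal K)\le\delta.$$

In particular, $W_n^k\to W_n$ pointwise on $\mathcal P_\nu$, and $W_n\le C_0n$ there.

### A. Expected Discounted Cost

*Proof of Theorem IV.1, discounted case.* Any $n$-step code can be continued with the quantizer $q_k^0$. Since $G\ge0$, (1) gives
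$$(1-\beta)W_n^k(\mu)\le t^{-r}\Delta_k^{\rm c}\le(1-\beta)W_n^k(\mu)+C_0\beta^n.$$
We have $\mu\in\mathcal P_\nu$. Let $k\to\infty$ and then $n\to\infty$. ∎

### B. Expected Average Cost

Here the horizon tends to infinity before $k$ does, so we need an estimate that is uniform in the horizon.

**Lemma 5.** Suppose (f)–(h) hold and $\beta=1$. For each $\varepsilon>0$ there is $C'$ such that, for all $T\ge1$,
$$W_{T+1}(\nu)\le\int W_T(Q_x)\,\nu(dx)+2\varepsilon T+C'.$$

*Proof.* Take a code with cost $\alpha\in\mathcal A_T^k$, and add $\lceil\delta k\rceil$ symbols to its alphabet. Follow the original code as long as the accumulated value of $t^{-r}G$, including the current step, would be at most $BT$. From the first violation on, use $q^0_{\lceil\delta k\rceil}$ with the new symbols.

Let $\tilde\alpha(x)$ be the expected total of $t^{-r}G$ for the new code, and put $B_\delta=C_0\delta^{-r/d}$. Then $\tilde\alpha\le(B+B_\delta)T$. By Markov's inequality the switch has probability at most $\alpha(x)/(BT)$, so $\tilde\alpha\le(1+B_\delta/B)\alpha$. Optimizing over $\alpha$ and letting $k\to\infty$, we obtain for $\xi,\xi'\in\mathcal P_\nu$
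$$(1+\delta)^{-r/d}W_T(\xi')\le(1+B_\delta/B)W_T(\xi)+(B+B_\delta)T\|\xi-\xi'\|.$$
Choose $\delta$ small and then $B$ large. Since $W_T\le C_0T$, there is $B'$, independent of $T$, with
$$W_T(\xi')\le W_T(\xi)+\varepsilon T+B'T\|\xi-\xi'\|.\tag{8}$$

Choose a finite Borel partition $\{S_j\}$ of $\mathsf X$ such that the conditional means $\xi_j$ of $Q_x$ on $S_j$ satisfy $\sum_j\int_{S_j}\|Q_x-\xi_j\|\,d\nu\le\varepsilon/B'$. Take labels $\psi_j\in\mathcal A_T$ that are nearly optimal for $\xi_j$. Lemma 3.3 gives an admissible design of cost at most $C'+\min_jQ\psi_j$, where $C'$ depends on the number of cells but not on $T$ or the labels. Thus
$$W_{T+1}(\nu)\le C'+\sum_j\nu(S_j)W_T(\xi_j).$$
Now apply (8). ∎

*Proof of Theorem IV.1, average case.*

*Upper bound.* Take $\alpha\in\mathcal A_T$ and the functions $\alpha^k$ of Proposition 3.1. Restart the corresponding code every $T$ steps. If $N$ is a multiple of $T$, then $t^{-r}\gamma^N(G)=\bar\lambda(\alpha^k)/T$, where $\bar\lambda$ is the average of the laws of $x_0,x_T,\dots,x_{N-T}$.

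Choose such an $N=N_k\ge k$ with $\gamma^N(G)$ within $o(t^r)$ of the loss. As $\gamma^N(G)=O(t^r)$, Lemma 4 gives $\gamma^N(|a-f(x)|)\to0$. By (c),
$$\|\bar\lambda-\bar\lambda Q^T\|\le2T/N+K_2T\,\gamma^N(|a-f(x)|)\to0.$$
By (2), $\bar\lambda\to\nu$. Therefore $\limsup_kt^{-r}\Delta_k^{\rm c}\le W_T(\nu)/T$ for every $T$.

*Lower bound.* Take codes with loss $\Delta_k^{\rm c}+o(t^r)$, and fix $T$ and $\varepsilon$. Choose a compact $\mathcal K\subset\mathcal P_\nu$ with $\nu\{Q_x\notin\mathcal K\}\le\varepsilon$. Take $\mathcal L$ and $\delta$ from Proposition 3.3 for the horizon $T$, and put
$$u(x,a)=\mathbf 1\{Q_x\in\mathcal K,\ K_2|a-f(x)|\le\delta\}\ \min_{\psi\in\mathcal L}p\psi(x,a).$$
Given the seed and the history through time $n$, the next $T$ steps form a code with initial law $p(\cdot|x_n,a_n)$. Hence, for large $k$ and all $n$,
$$t^{-r}E\sum_{j=1}^TG(x_{n+j},a_{n+j})\ge Eu(x_n,a_n)-\varepsilon.$$
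Averaging over $n<N$ gives $T(1+T/N)\,t^{-r}\gamma^{N+T}(G)\ge\gamma^N(u)-\varepsilon$.

Choose $N=N_k\ge k$ so that both $\gamma^N(G)$ and $\gamma^{N+T}(G)$ are at most $\Delta_k^{\rm c}+o(t^r)$. By Lemma 4 and (c),
$$\gamma^N(u)\to\int_{\{Q_x\in\mathcal K\}}\min_{\psi\in\mathcal L}Q\psi\,d\nu\ \ge\int W_T(Q_x)\,d\nu-C_0T\varepsilon.$$
Letting $\varepsilon\to0$ yields
$$\liminf_kt^{-r}\Delta_k^{\rm c}\ge\frac1T\int W_T(Q_x)\,d\nu.$$
By Lemma 5, the lower limit of the right side as $T\to\infty$ is at least $\inf_nW_n(\nu)/n$. ∎

### C. Evaluation of the Limit

*Proof of Theorem IV.2.* The second inequality follows from $\Delta_k^{\rm c}\le\Delta_k$.

For $\psi\in\mathcal A_n$ we have $Q\psi(x)\ge W_n(Q_x)$. Erasing the labels of a design does not increase its size. So, for $\lambda\in\mathcal P_\nu$,
$$W_{n+1}(\lambda)\ge Z(\lambda)+\beta\int W_n(Q_x)\,\lambda(dx).\tag{9}$$
The integrand is measurable, because $W_n$ is upper semicontinuous on $\mathcal P_\nu$.

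Suppose (j) holds. As $\mathcal P_\nu$ is separable, the Lindelöf property gives $\psi_1,\psi_2,\ldots\in\mathcal A_n$ with $W_n(\xi)=\inf_i\xi(\psi_i)$ on $\mathcal P_\nu$. Take an admissible unlabelled design with cost $\alpha$, and fix $J$. For $y\notin\mathsf N_0$, give every point of $F(y)$ the first label $\psi_i$, $i\le J$, that minimizes $\int\psi_i\,dR(\cdot|y)$. For $y\in\mathsf N_0$, repeat every point with all $J$ labels.

The size is unchanged, and the new cost is $\alpha+\beta\min_{i\le J}Q\psi_i$. Letting $J\to\infty$ and optimizing over $\alpha$ gives equality in (9).

Iterating (9) gives
$$W_n(\lambda)\ge Z(\lambda)+\sum_{j=1}^{n-1}\beta^j\int Z(Q_x)\,(\lambda Q^{j-1})(dx),$$
with equality under (j). Insert this into Theorem IV.1, with $\lambda=\mu$ or $\lambda=\nu$. ∎

**Example 1.** The following is an analogue, with compact action set, of the tracking example used for the lower bound in [1]. Let $\mathsf X=\mathbb R^d$ and
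$$x_{n+1}=\Xi(x_n,a_n)+e_n,$$
where the $e_n$ are independent with a nondegenerate Gaussian density $\varphi$. Let $\Xi$ be bounded, Borel, and uniformly Lipschitz in $a$. Let $\mathsf A$ be a convex body with nearest-point projection $\Pi$, and let $c(x,a)=|\Pi(x)-a|$.

We may take $h=0$, $\rho=0$ and $f=\Pi$. Then $\phi_x(u)=|u|$ for $x$ in the interior of $\mathsf A$. Assumptions (a)–(d), (f)–(h) and (j) hold with $r=1$ and $\mathsf N_0=\partial\mathsf A$. For the average cost,
$$\lim_kk^{1/d}\Delta_k=\theta_{d,1}\|g_\nu\|_{L^{d/(d+1)}(\mathsf A)},$$
$$\lim_kk^{1/d}\Delta_k^{\rm c}=\theta_{d,1}\int\big\|\varphi\big(\cdot-\Xi(x,\Pi(x))\big)\big\|_{L^{d/(d+1)}(\mathsf A)}\,\nu(dx).$$

## V. Conclusion

For Lipschitz or smooth models satisfying (f) and (g), we found the leading coefficient of the loss of the best stationary quantizer. Under (h) we also found that of the best causal code.

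Several cases remain open. When optimal actions are tied on a set of positive measure, we have only upper bounds. When a coefficient vanishes, the loss is $o(k^{-r/d})$, but its order is not identified. Without (j), we know no closed form for the causal limit. Unbounded action sets and kernels that are only weakly continuous are not covered.

## Appendix

### A. Proof of Lemma 1

We use the vanishing discount method. Put $\mathbb Tu=\min_a\{c+pu\}$. For bounded Borel $u$, the expression $c+pu$ is Borel in $x$ and continuous in $a$. So $\mathbb Tu$ is Borel and has a Borel minimizer. The operator $\mathbb T$ is monotone, commutes with constants, and is nonexpansive in the supremum norm.

For a discount factor $b<1$, let $J_b$ be the value function. It is attained by a deterministic stationary policy; let $\rho_b$ be that policy's average cost. By (d), $h_b=J_b-\rho_b/(1-b)$ satisfies $|h_b|\le HM$. The optimality equation reads $\rho_b+h_b=\min_a\{c+b\,ph_b\}$. Hence
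$$|\mathbb T^nh_b-h_b-n\rho_b|\le n(1-b)HM.\tag{10}$$

Take a sequence $b\uparrow1$ along which $\rho_b\to\rho$, and let $\bar h=\limsup h_b$. Fatou's lemma gives $\rho+\bar h\le\mathbb T\bar h$, so $u_n=\mathbb T^n\bar h-n\rho$ increases with $n$. By (10) and $|\bar h-h_b|\le2HM$, we have $|u_n|\le3HM$.

Let $h=\lim u_n$. Dini's theorem on $\mathsf A$ gives $\mathbb Tu_n\to\mathbb Th$ pointwise, so $\mathbb Th=\rho+h$. Integrating this equation against the invariant law of a minimizing selector identifies $\rho$. ∎

### B. Proof of Proposition 1

We adapt Zador's volume and random coding bounds [8]. If $|F|=n$, the set of $u$ with $\min_{z\in F}\phi_x(z-u)\le\tau$ has volume at most $nV_x\tau^{d/r}$. Hence
$$\int_I\min_{z\in F}\phi_x(z-u)\,du\ge\int_0^\infty(1-nV_x\tau^{d/r})_+\,d\tau=\frac d{d+r}(nV_x)^{-r/d}.$$
For $d=1$ and $F=\{0,1/n,\dots,1\}$, that set fills at least the fraction $\min\{1,nV_x\tau^{1/r}\}$ of each gap. Letting $n\to\infty$ gives equality.

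For the upper bound, take $n$ independent uniform points $z_i\in I$, together with a regular grid of at most $\varepsilon n$ points. The grid keeps $n^{r/d}\min_{z\in F}\phi_x(z-u)$ uniformly bounded. For $u$ in the interior of $I$,
$$\Pr\Big\{n^{r/d}\min_i\phi_x(z_i-u)>\tau\Big\}\le e^{-\omega_n},$$
where
$$\omega_n=\operatorname{vol}\{w\in n^{1/d}(I-u):\phi_x(w)\le\tau\}\to V_x\tau^{d/r}.$$
Also $\int_0^\infty e^{-V_x\tau^{d/r}}d\tau=\Gamma(1+r/d)V_x^{-r/d}$. Dominated convergence gives the upper bound with an extra factor $(1+\varepsilon)^{r/d}$. Let $\varepsilon\to0$.

For singular $B$, the last assertion follows from the upper bound. Otherwise we use two facts from [9, Theorem 6.2]. For any norm, the normalized $n$-point quantization errors of the cube converge to their infimum. For the squared Euclidean norm and the uniform law on a compact set of volume $v>0$, they converge to $\theta_{d,2}v^{2/d}$. Apply these to the set $B^{1/2}I$. ∎

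### C. Proof of Lemma 2

Suppose a Borel map $\zeta$ from a Borel set $E\subset\mathsf X$ to $\mathbb R^d$ satisfies
$$|f(x)-f(x')|\le2|\zeta(x)-\zeta(x')|,\qquad G(x,f(x'))\le L'|\zeta(x)-\zeta(x')|^r\tag{11}$$
on $E$. Partition $\mathbb R^d$ into cubes of side $\delta$. For each cube meeting $\zeta(E)$, choose one $x'\in E$ mapped into it, and assign the action $f(x')$ to all states of $E$ mapped into it. The action error is at most $2\sqrt d\,\delta$, and the gap is at most $L'(\sqrt d\,\delta)^r$.

Part 1 follows if (11) holds on $E=\mathsf X$ with $\zeta$ bounded: split a cube containing $\zeta(\mathsf X)$ into $\lfloor k^{1/d}\rfloor^d$ equal cubes.

For part 2, it suffices to find sets $E$ with $\nu(f^{-1}(\mathsf N)\setminus E)$ arbitrarily small, on which (11) holds with $\zeta(E)$ inside a compact null set. Such a null set meets $o(\delta^{-d})$ cubes. For each fixed $E$ and $\eta>0$, the choice $\delta=\eta t$ therefore uses $o(k)$ levels. Choosing $\eta$ small in terms of $L'$ and diagonalizing gives part 2.

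For $r=1$, take $\zeta=f$. In part 2 take $E=f^{-1}(K)$, with $K\subset\mathsf N$ compact and $\nu(f^{-1}(\mathsf N\setminus K))$ small.

For $r=2$, we use the idea of Bronshtein and Ivanov [17] of discretizing points after shifting them along normals; compare also Minty's parametrization [18]. Put
$$\chi_{y,b}(a)=\langle b,a-y\rangle+L|a-y|^2.$$
Call $(y,b)$ *supporting* if $y\in\mathsf A$ and $\chi_{y,b}\ge0$ on $\mathsf A$. For two supporting pairs, let $\zeta=y-b/(4L)$ and $\zeta'=y'-b'/(4L)$. Then
$$0\le\chi_{y,b}(y')\le\chi_{y,b}(y')+\chi_{y',b'}(y)=4L\langle\zeta-\zeta',y-y'\rangle-2L|y-y'|^2\le2L|\zeta-\zeta'|^2.\tag{12}$$
This also gives $|y-y'|\le2|\zeta-\zeta'|$.

Let $b(x)=\nabla_aG(x,f(x))$. Taylor's formula gives $0\le G(x,\cdot)\le\chi_{f(x),b(x)}$ on $\mathsf A$. So $\zeta=f-b/(4L)$ satisfies (11) with $L'=2L$, and it stays within $1/4$ of $\mathsf A$. This proves part 1.

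For part 2, take $K$ as before. Choose $\vartheta\in(0,L)$ such that $\nu\{0<|b|<\vartheta\}$ is small and the compact set
$$K'=\{w:\operatorname{dist}(w,\mathsf A)=\vartheta/(4L)\}$$
is null. The second condition excludes at most countably many $\vartheta$. Let $E=\{x:f(x)\in K,\ |b(x)|\notin(0,\vartheta)\}$. On $E$, put $\tilde b=\vartheta b/|b|$ if $b\ne0$, and $\tilde b=0$ otherwise.

The pair $(f,\tilde b)$ is supporting, since $\tilde b$ lies between $0$ and $b$. Also $G(x,\cdot)\le(L/\vartheta)\chi_{f,\tilde b}$ on $\mathsf A$. By (12), $\zeta=f-\tilde b/(4L)$ satisfies (11). Finally, for $a\in\mathsf A$,
$$|a-\zeta|^2-|f-\zeta|^2\ge\chi_{f,\tilde b}(a)/(2L)\ge0.$$
Thus $\operatorname{dist}(\zeta,\mathsf A)=|\tilde b|/(4L)$, and $\zeta(E)\subset K\cup K'$. ∎

### D. Proof of Lemma 3

*Part 1.* Multiply the scale by $S^{1/d}$. The design becomes admissible, and its cost grows by a factor of at most $S^{r/d}$.

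*Part 2.* Decrease the scales slightly to make them rational. No cost increases. For an integer $m$, replace $s$ by $ms$ and $F(y)$ by
$$\{((z+i)/m,\ell):(z,\ell)\in F(y),\ i\in\{0,\dots,m-1\}^d\}.$$
Neither the size nor the cost increases. We can therefore give all the designs a common scale and take the union of their patterns at each $y$.

*Part 3.* Choose $s_0$ with $2|\mathcal L|\operatorname{vol}(\mathsf A)s_0^{-d}<\varepsilon$. Merge the following three designs, in which each point appears with every label.

- The pattern $\{0\}$ at scale $s_0$. It gives $\alpha\le\underline v+L(s_0\sqrt d)^r$.
- A sufficiently fine grid for $y\in\mathsf N$, and the empty pattern elsewhere. This design has size zero and gives $\alpha\le\underline v+\eta/2$ on $f^{-1}(\mathsf N)$.
- A pattern $F$ at scale $s_0|F|^{1/d}$ with $\int_{\{V_x=\infty\}}(\alpha-\underline v)\,d\lambda\le\eta/2$. It exists because, by Proposition 1, $\Theta$ vanishes on measures carried by $\{V_x=\infty\}$.

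*Part 4.* Put $w(y)=g_\lambda(y)\Theta(\lambda_y)$. For an admissible design, let $\tau(y)=s^{-d}|F(y)|$. Then $\int\tau<1$, and Hölder's inequality gives
$$\lambda(\alpha)\ge\int_{\mathsf A} w\,\tau^{-r/d}\,dy\ge Z(\lambda).$$

Conversely, let $\tau$ be $w^{d/(d+r)}$, normalized to have integral one, plus a small positive constant. Omit the first term if $Z(\lambda)=0$. Then $\int\tau\le1+\varepsilon$ and $\int w\tau^{-r/d}\le Z(\lambda)$.

Enumerate the pairs $(s,F)$ with rational data. For each $y$, select the first pair such that $s^{-d}|F|\le\tau(y)$ and
$$s^r\int\!\!\int_I\min_{z\in F}\phi_x(z-u)\,du\,\lambda_y(dx)\le\Theta(\lambda_y)\tau(y)^{-r/d}+\varepsilon.$$
Let $Y_j$ be the Borel set where the $j$th pair is selected. Regard that pair as a design that is empty off $Y_j$. Merge the first $J$ of these designs with the design of part 3. The size is less than $1+2\varepsilon$, and
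$$\lambda(\alpha)\le Z(\lambda)+\varepsilon+\eta+C_\varepsilon\,\lambda\{f\notin Y_1\cup\dots\cup Y_J\}.$$
Apply part 1. Then let $J\to\infty$, $\eta\to0$ and $\varepsilon\to0$. ∎

### E. Proof of Proposition 2

Tiling by cubes and adding a sparse auxiliary grid are familiar from proofs of Zador's theorem [9].

*Part 1.* Let the design have size $S<1$, and let $F$ take the values $F_j$ on the sets $Y_j$. Choose $\varepsilon\in(0,1)$ with $S/(1-\varepsilon)+\varepsilon<1$. Tile $\mathbb R^d$ by the cubes $st(i+[0,1)^d)$, $i\in\mathbb Z^d$. Call a cube *$j$-active* if $Y_j$ fills at least the fraction $1-\varepsilon$ of it.

Give each state $x$ the following candidates.

- The action $q^0_{\lfloor\varepsilon k\rfloor}(x)$, with a fixed label.
- If $x\in E_k$, the action $q_k'(x)$, with each label.
- If $f(x)\in Y_j$ and its cube, of index $i$, is $j$-active: for each $(z,\ell)\in F_j$, a fixed point of $\mathsf A$ nearest to $st(i+z)$, with label $\ell$.

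Let $(q_k(x),\ell_k(x))$ be the first candidate minimizing $t^{-r}G(x,a)+v_\ell(x)$. The total number of candidates over all states is at most $\varepsilon k+o(k)+Sk/(1-\varepsilon)$, which is at most $k$ for large $k$. Every candidate for $x$ is within $O(t)$ of $f(x)$, uniformly in $x$. The first candidate keeps $D_k$ bounded.

On $E_k$ we have $D_k\le\underline v+o(1)\le\alpha+o(1)$. This handles $f^{-1}(\mathsf N)$, since $\lambda\ll\nu$.

For $\nu$-a.e. $x$ with $f(x)\in Y_j\setminus\mathsf N$, the point $f(x)$ is a density point of $Y_j$. Its cube is therefore $j$-active for all large $k$, and projection onto $\mathsf A$ moves the points of the third kind by $o(t)$. Let $\Phi(x,u)$ be the integrand in (6), extended periodically from $u\in[0,1)^d$. By (4),
$$D_k(x)\le\Phi\big(x,f(x)/(st)\big)+o(1).$$
By bounded convergence, it remains to show that
$$\int_{\{f\notin\mathsf N\}}\Phi\big(x,f(x)/(st)\big)\,d\lambda\to\int_{\{f\notin\mathsf N\}}\alpha\,d\lambda.$$

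The integrand in (6) defines a bounded Borel map from $\mathsf X$ into the separable space $C(I)$. By approximation with finitely valued maps, we may assume $\Phi(x,u)=\mathbf 1_B(x)\varphi(u)$. The image under $f$ of $\lambda$ restricted to $B\setminus f^{-1}(\mathsf N)$ has a density $g$. The claim is now Fejér's lemma: for $g\in L^1(\mathbb R^d)$ and bounded $\mathbb Z^d$-periodic $\varphi$,
$$\int g(y)\varphi(y/\delta)\,dy\to\int g\cdot\int_I\varphi\qquad(\delta\to0).$$

*Part 2.* Let $D_k(x)$ denote the minimum in the statement. We turn $\Lambda_k$, for large $k$, into a design of nearly the same cost.

Fix $\varepsilon>0$ and a cube $\mathsf C\supset\mathsf A$. Form $\Lambda_k'$ by adding to $\Lambda_k$ a regular grid of at most $\varepsilon k$ points of $\mathsf C$, with any label. There is a constant $C'\ge C_\varepsilon+\max_\ell\sup v_\ell$ such that, for large $k$ and all $y\in\mathsf C$,
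$$\min_{(a,\ell)\in\Lambda_k'}t^{-r}L|a-y|^r+\max_\ell\sup v_\ell\le C'.$$

Fix $\eta\in(0,1)$. Choose $\delta>0$ such that
$$\mathsf X_\delta=\{x\notin\mathsf X_0:\phi_x\ge\delta|\cdot|^r\}$$
satisfies $\lambda(\mathsf X_0\cup\mathsf X_\delta)\ge1-\eta$. By the Arzelà–Ascoli theorem, $\mathsf X_\delta$ has a finite Borel partition $\{B_i\}$, with continuous $r$-homogeneous functions $\phi^i$ and constants $v_{i\ell}\ge0$, such that on $B_i$
$$(1+\eta)\phi^i\le\phi_x\le(1+2\eta)\phi^i,\qquad v_{i\ell}\le v_\ell(x)\le v_{i\ell}+\eta.$$
For $y\in\mathsf C$, put
$$d_{ik}(y)=\min_{(a,\ell)\in\Lambda_k'}\{t^{-r}\phi^i(a-y)+v_{i\ell}\}\le C'.$$

For almost every $x\in B_i$, assumption (g) gives $G(x,a)\ge\phi^i(a-f(x))$ near $f(x)$. Outside that neighborhood, (f) and compactness bound $G(x,\cdot)$ below by a positive constant. Hence $\min\{D_k(x),C'\}\ge d_{ik}(f(x))$ for all large $k$.

Let $g_i$ be the density of the image under $f$ of $\lambda$ restricted to $B_i$. Truncate $D_k$ at $C'$, replace $\lambda_k$ by $\lambda$, and use bounded convergence. This gives
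$$\lambda_k(D_k)\ge\int_{\mathsf X_0}\underline v\,d\lambda+\sum_i\int g_i\,d_{ik}\,dy-o(1).\tag{13}$$

Choose finitely many disjoint closed cubes $\mathsf C_j\subset\mathsf C$, of common side $e$, and functions $\bar g_i\ge0$ with $\sum_i\|g_i-\bar g_i\|_1\le\eta$. Each $\bar g_i$ is to be constant on every $\mathsf C_j$ and zero elsewhere.

Let $\Lambda_{jk}$ be the set of elements of $\Lambda_k'$ that attain $d_{ik}(y)$ for some $i$ and some $y\in\mathsf C_j$. Since $\phi^i\ge\delta|\cdot|^r/3$, their actions lie within $O(t)$ of $\mathsf C_j$. For large $k$, the sets $\Lambda_{jk}$ are therefore disjoint.

Define a design with scale $e/t$. On $\mathsf C_j\cap\mathsf A$, its pattern is the image of $\Lambda_{jk}$ under the translation and dilation taking $\mathsf C_j$ to $I$, with labels unchanged. Elsewhere its pattern is empty. Its size is at most $t^d\sum_j|\Lambda_{jk}|\le1+\varepsilon$.

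Let $\bar d_{ik}$ equal the mean of $d_{ik}$ on each $\mathsf C_j$, and zero elsewhere. If $x\in B_i$ and $f(x)\in\bigcup_j\mathsf C_j$, the cost of this design at $x$ is at most $\bar d_{ik}(f(x))+(2C'+1)\eta$. Since $\int\bar g_i\bar d_{ik}=\int\bar g_id_{ik}$,
$$\sum_i\int g_i\bar d_{ik}\le\sum_i\int g_id_{ik}+2C'\eta.$$

Merge this design with that of Lemma 3.3. The states outside $\mathsf X_0$ not yet accounted for have mass at most $2\eta$, and their cost is at most $C'$. By (13) and Lemma 3.1,
$$(1+2\varepsilon)^{-r/d}Z_{\mathcal L}(\lambda)\le\lambda_k(D_k)+(6C'+2)\eta+o(1).$$
The constant $C'$ does not depend on $\eta$. Let $k\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. ∎

### F. Proof of Lemma 4

Fix $\varepsilon>0$. By (f) and compactness, there is $\delta>0$ such that the Borel set
$$B=\{x:G(x,a)\ge\delta\text{ for all }a\in\mathsf A\text{ with }|a-f(x)|>\varepsilon\}$$
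has $\nu(B^c)\le\varepsilon$. Then
$$\gamma_k\big(\mathbf 1_B\,|a-f(x)|\big)\le\varepsilon+\delta^{-1}\operatorname{diam}(\mathsf A)\,\gamma_k(G)=\varepsilon+o(1).\tag{14}$$

Let $p'(\cdot|x,a)=\tilde p(\cdot|x,f(x))$ for $x\in B$, and let $p'=\tilde p$ elsewhere. A deterministic stationary policy under $p'$ has the same kernel as a policy under $\tilde p$ that agrees with $f$ on $B$. So $p'$ satisfies (c) and (d) with the same constants. By (2), the invariant law of any such policy is within $2H\varepsilon$ of $\nu$.

Let $u$ be Borel with $|u|\le1$. Apply Lemma 1 to the kernel $p'$ and the cost $u(x)$. It gives $\rho'+h'\le u+p'h'$, with $|h'|\le3H$ and $\rho'\ge\nu(u)-2H\varepsilon$. Integrate against $\gamma_k$ and take the supremum over $u$. Using (c) and (14), we obtain
$$\|\lambda_k-\nu\|\le2H\varepsilon+3H\|\lambda_k-\gamma_kp'\|\le(2+3K_2)H\varepsilon+o(1).$$
Thus $\lambda_k\to\nu$. The second assertion follows from (14) and $\lambda_k(B^c)\le\varepsilon+o(1)$. ∎

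### G. Proof of Proposition 3

All three parts are trivial for $n=0$.

*Part 1.* Let $\alpha\in\mathcal A_{n+1}$ come from a design with label set $\mathcal L\subset\mathcal A_n$. For each $\psi\in\mathcal L$, take functions $\psi^k$ from the induction hypothesis. Take $(q_k,\ell_k)$ from Proposition 2.1. Use its at most $k$ values in (7), with each label $\psi$ replaced by $\psi^k$. By (c), the resulting function satisfies
$$\alpha^k\le D_k+\beta\sum_{\psi\in\mathcal L}(Q\psi^k-Q\psi)_++O(t).$$
The sum is uniformly bounded. By (h) and the induction hypothesis, it tends to zero $\nu$-a.e. This proves part 1 for $n+1$.

*Part 2 for $n$ implies part 3 for $n$.* For $\lambda\in\mathcal K$, choose $\psi\in\mathcal A_n$ with $\lambda(\psi)<W_n(\lambda)+\varepsilon/2$. There is a neighborhood of $\lambda$ on which $W_n^k(\xi)\ge\xi(\psi)-\varepsilon$ for all large $k$. Otherwise, counterexamples along a subsequence would converge to $\lambda$ and contradict part 2. Finitely many such neighborhoods cover $\mathcal K$, and their union contains all laws within some distance $\delta>0$ of $\mathcal K$.

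*Part 3 for $n$ implies part 2 for $n+1$.* Take $\alpha^k$ of the form (7) with $\lambda_k(\alpha^k)\le W_{n+1}^k(\lambda_k)+1/k$. We suppress the dependence of its data on $k$. Let $B_i$ be the set where $i$ is the first minimizing index, and put $q(x)=a^i$ on $B_i$.

Since $\lambda_k(\alpha^k)$ is bounded, $G(x,q(x))\to0$ in mean under $\lambda_k$, and hence under $\lambda$. By (f) and compactness, $|q-f|\to0$ in mean under both measures.

Define probability measures $\xi_i$ and $\xi_i'$ by
$$\lambda_k(B_i)\,\xi_i=\int_{B_i}p(\cdot|x,a^i)\,d\lambda_k,\qquad\lambda(B_i)\,\xi_i'=\int_{B_i}Q_x\,d\lambda,$$
taking $\nu$ when the cell has mass zero. By (c),
$$\sum_i\lambda(B_i)\|\xi_i-\xi_i'\|\le2\|\lambda_k-\lambda\|+K_2\,\lambda(|q-f|)\to0.\tag{15}$$

Fix $\psi_*\in\mathcal A_n$, and then $\varepsilon>0$. For $j\ge1$, approximate $x\mapsto Q_x$ in $\lambda$-mean, within $\varepsilon4^{-j}$, by a finitely valued map into $\mathcal P_\nu$. Let $\mathcal K_j$ be the convex hull of its values. Then $\sum_i\lambda(B_i)\operatorname{dist}(\xi_i',\mathcal K_j)\le\varepsilon4^{-j}$. The set
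$$\mathcal K=\{\xi\in\mathcal P_\nu:\operatorname{dist}(\xi,\mathcal K_j)\le2^{-j}\text{ for all }j\}$$
is closed and totally bounded, hence compact, and it does not depend on $k$. By Markov's inequality, the cells with $\xi_i'\notin\mathcal K$ have total $\lambda$-mass at most $\varepsilon$.

Take $\mathcal L$ and $\delta$ from part 3. By (15), the cells with $\operatorname{dist}(\xi_i,\mathcal K)>\delta$ have total $\lambda_k$-mass at most $\varepsilon+o(1)$. Give them the label $\ell_i=\psi_*$. For large $k$, every other cell has a label $\ell_i\in\mathcal L$ with
$$\xi_i(\psi_i)\ge W_n^k(\xi_i)\ge\xi_i(\ell_i)-\varepsilon.$$

The labels lie in a fixed finite set of bounded functions. Replacing $p\ell_i(x,a^i)$ by $Q\ell_i(x)$ therefore changes the total by $o(1)$. We obtain
$$\lambda_k(\alpha^k)\ge\int\min_{i\le k}\{t^{-r}G(x,a^i)+\beta\,Q\ell_i(x)\}\,d\lambda_k-\varepsilon(1+\sup\psi_*)-o(1).$$
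By Proposition 2.2, the lower limit of the integral is at least $Z_{\mathcal L\cup\{\psi_*\}}(\lambda)\ge W_{n+1}(\lambda)$. Let $\varepsilon\to0$. ∎
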